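# Explicit Bounds on Variables Satisfying Exponential and Liouvillian Constraints, for Most Constants of Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound methods need a box in which to search. For polynomial constraints, a box can be written down from the size of the data. Doing the same for all exponential constraints would settle Tarski's exponential function problem. This paper gives an explicit box for systems built from integer polynomials and $n$ exponentials or indefinite integrals, provided that the $n$ constants of integration lie in the unit cube and avoid a set of measure $\varepsilon$. The box meets every component of the feasible region, contains every bounded component, and contains a global minimizer if one exists. Its radius is a tower of $O(n^2)$ exponentials. When only exponentials and logarithms occur, a tower of height $n+1$ bounds every bounded variable, and this height is best possible. It follows that the last root conjecture of Macintyre and Wilkie holds for all but a fraction $O(1/H)$ of the integer systems of a fixed shape and height $H$.

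**Key words.** Global optimization, a priori bounds, factorable functions, last root conjecture.

## 1. Introduction

The branch and bound methods of Falk and Soland [9] and McCormick [17] start from bounds on all the variables. Hamed and McCormick [13] asked how to find such bounds when they are not supplied. Their extension of Fourier elimination gives valid bounds whenever it succeeds, but success is not guaranteed. Here we seek bounds which can be written down in advance. Earlier work may be grouped by the kind of constraint allowed.

1. *Polynomials.* Basu and Roy [3] give explicit radii of balls which meet every component of the feasible region and contain every bounded one.
2. *One exponential.* Vorobjov [20] decides systems involving a single exponential. Barbagallo, Jeronimo and Sabia [1] bound the zeros of $F(x,e^{h(x)})$ explicitly.
3. *Several exponentials or integrals.* Khovanskii [15] bounds the number of nonsingular solutions, but not their size. Van den Dries and Miller [8] bound the growth of functions definable with exp by towers, without effective constants. The *last root conjecture* of Macintyre and Wilkie [16] asks for a computable bound on the nonsingular real solutions of $n$ integer polynomial equations in $x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}$. It is equivalent to the decidability of the real exponential field, which is known only under Schanuel's conjecture [4, 16].
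4. *Generic or inexact data.* Jones and Servi [14] prove decidability, relative to the exponent, for a generic power function. Gao, Avigad and Clarke [12] decide much more general constraints up to a tolerance, but require bounds on the variables.

The obstacle in the third group is arithmetic. If $\gamma\ne0$ is a constant built from exponentials, then bounding the solution of $\gamma z=1$ means bounding $|\gamma|$ from below. We show that explicit bounds become available once each exponential and each integral carries its own constant, as in

$$y=e^{x+c}\qquad\text{or}\qquad y=c+\int_0^x\frac{ds}{1+s^2},$$

and a small set of constants is excluded. The constraints are then imposed exactly, and no conjecture is used.

Write $\exp_0(u)=u$ and $\exp_{h+1}(u)=e^{\exp_h(u)}$. Consider a system with $k$ variables, integer data of size $L$, and $n$ such constants. Theorem 3.3 shows that, outside a subset of $[0,1]^n$ of measure $\varepsilon$, the box of radius $\exp_{O(n^2)}(kL/\varepsilon)$ has the three properties listed in the abstract.

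For exponential constraints, Theorem 4.3 and Corollary 4.4 lower the height for bounded variables to the optimal value $n+1$. Theorem 4.3 applies to an individual system, with no exceptional set, if its variable stays bounded under small changes of the constants. Corollary 4.5 proves the last root conjecture for most integer systems. The full conjecture is not settled here.

Section 2 contains two lemmas on functions of one variable. Section 3 proves the general bound. Section 4 treats exponential constraints by a different method and gives examples, and Section 5 concludes. Throughout, $\|\cdot\|$ is the maximum norm, $k\ge2$, and $C$ denotes an absolute constant.

## 2. Analyzing the Growth of a Function of One Variable

We shall meet sequences of positive functions in which each is the logarithmic derivative of the one before:

$$f_j'=f_jf_{j+1}. \tag{2.1}$$

Rosenlicht [18] used logarithmic derivatives to relate eventual growth to transcendence degree. The next lemma is a pointwise substitute, obtained from Borel's growth argument [7].

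LEMMA 2.1. *Let $0<\eta\le1$. Let $f_0,\dots,f_m$ be positive nondecreasing $C^1$ functions on $[T,T+\eta]$ which satisfy (2.1) for $j<m$. Suppose that $Q(f_0,\dots,f_m)=0$ for a nonzero integer polynomial $Q$. Let $B$ bound $m$, the degree of $Q$, and the sum of the moduli of its coefficients. Then*

$$\min_j f_j(T)\le K(B,\eta):=\big((B+1)^2/\eta\big)^{B+1}.$$

*Proof.* Suppose that every $f_j(T)$ exceeds $K=K(B,\eta)$, and put $\theta=1/(B+1)$. For $j<m$, the set where $f_{j+1}>f_j^{\theta}$ has measure at most

$$\int_T^{T+\eta}f_j'f_j^{-1-\theta}\le K^{-\theta}/\theta=\eta/(B+1).$$

So at some point $f_j\ge f_{j+1}^{B+1}$ for all $j<m$, while $f_m>B$.

At that point, compare the lexicographically largest monomial of $Q$ with any other. If they first differ at the index $j<m$, their ratio is at least $f_j/f_{j+1}^B>B$. If they first differ at $m$, it is at least $f_m>B$. Hence $Q(f_0,\dots,f_m)\ne0$, a contradiction. QED.

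To add up tower heights, let $b\ge1$, $u_0\ge2$ and $u_{i+1}=\exp(u_i^b)$. The numbers $v_i=2bu_i^b$ satisfy $v_{i+1}=2be^{v_i/2}\le e^{v_i}$, so

$$u_i^b\le\exp_i(2bu_0^b). \tag{2.2}$$

LEMMA 2.2. *Let $f_0,\dots,f_j$ be positive on $[0,T]$ and linked by (2.1). Suppose that $Y\ge10$ bounds $T$, every $f_i(0)$, and $\max f_j$. Then $f_0\le\exp_{j+1}(Y)$ on $[0,T]$.*

*Proof.* If $f_{i+1}\le u$ with $u\ge Y$, then $f_i\le Ye^{Yu}\le\exp(u^3)$. Apply (2.2) with $b=3$, and use $6Y^3\le e^Y$. QED.

## 3. Finding Bounds by Releasing One Constant at a Time

We follow the plan of Khovanskii's count of solutions [15]: drop the last transcendental equation and study the resulting curves. Here the induction also supplies a point of known size on each curve, from which Section 2 carries the bound along the curve.

### 3.1. CHAINS OF QUADRATURES

A semialgebraic set has *size* $L\ge2$ if it is a Boolean combination of polynomial inequalities of degree at most $L$, with integer coefficients of modulus at most $2^L$. The size of a function is that of its graph. A *Nash* function is one which is both analytic and semialgebraic.

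DEFINITION. Analytic functions $\pi_1,\dots,\pi_n$ on an open semialgebraic set $\Omega\subset\mathbb R^k$ form a *chain* of depth $g$ if there are one-forms $\alpha_i$ with Nash coefficients, and a semialgebraic function $G\ge0$, such that:

(Q1) at every point, $d\pi_i-\alpha_i$ is a linear combination of $d\pi_1,\dots,d\pi_{i-1}$;

(Q2) $|\pi_i|\le\exp_g(G)$ wherever $\pi_1,\dots,\pi_{i-1}\in[0,1]$.

The chain has size $L$ if $\Omega$, $G$ and the coefficients of the $\alpha_i$ do. For a semialgebraic set $V\subset\Omega$, the feasible region is

$$S(c)=\{z\in V:\ \pi(z)=c\}.$$

We may assume $n\le k$, since otherwise $S(c)$ is empty for almost all $c$.

Here is the basic example. Let $I$ be an open interval with rational or infinite ends, and let $x_0\in I$ be rational. Let $q,p_1,\dots,p_m$ be integer polynomials, with $q\ne0$ on $I$. Define the Liouvillian functions $y_1,\dots,y_m$ of $x$ successively by

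$$y_i=c_i+J_i\quad\text{or}\quad y_i=e^{c_i+J_i},\qquad J_i=\int_{x_0}^x\frac{p_i(s,y_1(s),\dots,y_{i-1}(s))}{q(s)}\,ds. \tag{3.1}$$

Since $J_i$ is analytic in $x,c_1,\dots,c_{i-1}$, we can solve successively for $c_i=\pi_i(x,y)$. Then (Q1) holds with $\alpha_i=dy_i-p_i\,dx/q$ or $\alpha_i=dy_i/y_i-p_i\,dx/q$.

For (Q2), let $u_0$ be $2+|x|+|x_0|$ plus the maximum of $1/|q|$ between $x_0$ and $x$. Use the sequence in (2.2), with an integer $b$ determined by the $p_i$. If $c_1,\dots,c_{i-1}\in[0,1]$, induction gives $1+|J_i|\le u_{i-1}^b$ on that segment. Thus (Q2) holds with $g=m-1$ and

$$G=2bu_0^b+\sum|y_i|+\sum{}'\,1/y_i,$$

where the last sum runs over the exponential steps.

Up to rational affine changes of the $y_i$, the functions (3.1) include exp, ln, arctan, the error function and the polylogarithms. They also include the incomplete gamma, beta and elliptic integrals with fixed rational parameters. Chains in separate variables can be concatenated. Hence any factorable system in these functions takes the form $S(c)$, with $g<n$, once each argument and value is given its own variable as in [13, Section 4.4].

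### 3.2. REDUCING THE DIMENSION

A *cell* is an analytic submanifold $M$ with a Nash diffeomorphism $\varphi$ onto $\mathbb R^{\dim M}$. We use cylindrical decomposition in the following form [2, Chapters 5 and 11; 6, Sections 2.9 and 9.1].

Given finitely many sets and functions of size $L$ in $l$ variables, there is a partition into cells, compatible with the sets, on which the functions are Nash. The cells and their charts have size $L^{2^{O(l)}}$. So does every set defined from the data by a prenex formula in $l$ variables. The logarithm of the number of cells obeys the same bound.

Each construction below uses these facts $k^{O(1)}$ times in succession, with $l=k^{O(1)}$. We therefore fix a large absolute constant $C_0$ and put

$$L^+=L^{2^{k^{C_0}}}.$$

From data of size $L$, each construction produces at most $2^{L^+}$ objects, all of size $L^+$.

LEMMA 3.1. *Assume (Q1), with all data of size $L$. There are at most $2^{L^+}$ cells in $V$, of dimension $n$ and size $L^+$, on each of which $\pi$ is a local diffeomorphism, such that for almost all $c\in\mathbb R^n$ every component of $S(c)$ meets one of them.*

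*Proof.* By (Q1), $\ker d\pi$ is the common kernel of the $\alpha_i$, so conditions on it are semialgebraic.

Partition $V$ into cells. From each, discard the critical points of the restriction of $\pi$, whose image is null by Sard's theorem. Partition the remainder again, and pass any pieces of smaller dimension to the next round. On the other pieces $\pi$ is a submersion. Keep those of dimension $n$.

Let $M$ be a piece of dimension $m>n$. For $a=0,e_1,\dots,e_m$, let $\rho_a$ be the squared Euclidean distance from $\varphi$ to $a$. Let $M_a$ be the set where $d\rho_a$ vanishes on $TM\cap\ker d\pi$. These are analytic subsets of the connected manifold $M$. They cannot all equal $M$, since $\rho_0-\rho_{e_i}=2\varphi_i-1$. So some $M_a$ has dimension less than $m$.

Each component of $M\cap S(c)$ is closed in $M$. Hence $\rho_a$ attains a minimum on it, necessarily at a point of $M_a$. Replace $M$ by $M_a$ and pass it to the next round. After at most $k+1$ rounds only the kept cells remain. QED.

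One more construction is needed. Let $M$ be a cell of dimension $m$, with a Nash vector field $D$ and a Nash function $f_0>0$. We can partition $M$ so that each $m$-dimensional piece carries Nash functions $f_1,\dots,f_{m+2}$ of constant sign, with

$$Df_j=f_jf_{j+1}\qquad(0\le j\le m+1). \tag{3.2}$$

To do so, partition successively by the sign of $f_j$, and put $f_{j+1}=Df_j/f_j$, or $f_{j+1}=0$ on a piece where $f_j=0$. Call these pieces *prepared*. Reversing $D$ changes the signs of $f_1,f_2,\dots$ and preserves (3.2).

The image of a prepared piece under $(f_0,\dots,f_m)$ has empty interior. So the product of the nonzero polynomials describing that image vanishes on it. By analyticity, one of the factors does. Thus a relation $Q(f_0,\dots,f_m)=0$ holds as in Lemma 2.1, with $B=2^{L^+}$.

### 3.3. THE INDUCTION

Put $N_0(L)=2^{L^+}$, $N_n(L)=2^{L^+}N_{n-1}(L^+)$ and $h_n=n(n+g+3)$.

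PROPOSITION 3.2. *Let the chain, the set $V$ and a function $F:V\to\mathbb R$ have size $L$. Let $N=N_n(L)$ and $0<\eta\le1$. For all $c\in[0,1]^n$ outside a set of measure at most $2n\eta N$, the set $S(c)$ has at most $N$ components, and each contains a point where*

$$|F|\le\exp_{h_n}(N/\eta).$$

*Proof.* For $n=0$, Lemma 3.1 gives finitely many points. The values of $F$ there are roots of integer polynomials of controlled size, and Cauchy's bound gives $|F|\le2^{L^+}$.

Let $n\ge1$, and take the cells of Lemma 3.1. On each, define $D$ by $\alpha_i(D)=0$ for $i<n$ and $\alpha_n(D)=1$. By (Q1),

$$D\pi_1=\dots=D\pi_{n-1}=0,\qquad D\pi_n=1.$$

Subdivide so that $F$ is Nash, and prepare the pieces with $f_0=1+F^2$. Pieces of dimension less than $n$ have null image and may be discarded. It remains to count the points of $S(c)$ in each prepared piece $M$ and to bound $f_0$ at them.

Apply the induction hypothesis to $M$, the chain $\pi'=(\pi_1,\dots,\pi_{n-1})$, and the function $G+\sum_{j\le n}|f_j|$. Put $N'=N_{n-1}(L^+)$ and $R'=\exp_{h_{n-1}}(N/\eta)$, and fix a nonexceptional $c'\in[0,1]^{n-1}$.

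The set $M\cap\{\pi'=c'\}$ has at most $N'$ components $\Gamma$. Each is a maximal integral curve of $D$, which $\pi_n$ maps bijectively onto an open interval. Hence $M\cap S(c',c_n)$ has at most $N'$ points. Each $\Gamma$ also contains a point $a$ at which $G,|f_0|,\dots,|f_n|$ are at most $R'$. By (Q2), $|\pi_n(a)|\le\exp_g(R')$.

Exclude the values $c_n$ within $\eta$ of an end of one of these intervals. They have measure at most $2\eta N'$. Let $z\in\Gamma$ correspond to a remaining value $c_n\in[0,1]$. Follow $\Gamma$ from $a$ toward $z$, reversing $D$ if necessary. We reach $z$ at a time $T\le\exp_g(R')+1$, and the curve continues until time $T+\eta$. Put $Y=\exp_{g+2}(R')$. There are two cases.

CASE (i). *Some of $f_1,\dots,f_{n+1}$ is not positive.* Let $f_{j+1}$ be the first. Then $f_j$ is nonincreasing, so $f_j\le R'\le Y$ on $[0,T]$.

CASE (ii). *All are positive.* Then $f_0,\dots,f_n$ increase. Lemma 2.1 gives $j\le n$ with

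$$f_j(T)\le K(2^{L^+},\eta)\le\exp_2(N/\eta)\le Y.$$

By monotonicity, again $f_j\le Y$ on $[0,T]$.

In both cases Lemma 2.2 gives

$$|F(z)|\le f_0(z)\le\exp_{n+g+3}(R')\le\exp_{h_n}(N/\eta).$$

The set of $c$ for which this bound fails in $M$ is the image of a semialgebraic set under $\pi$. It is therefore $\sigma$-compact, and Fubini's theorem applies. Including the exceptional $c'$, each piece contributes measure at most $2n\eta N'$. Summing over at most $2^{L^+}$ pieces completes the induction. QED.

### 3.4. THE BOX

THEOREM 3.3. *Let a chain of length $n\ge1$ and depth $g$, a set $V\subset\Omega$, and a polynomial objective $f$ have size $L$. Let $0<\varepsilon\le1$, and put*

$$R=\exp_{n(n+g+3)+C}(kL/\varepsilon).$$

*For all $c\in[0,1]^n$ outside a set of measure at most $\varepsilon$, the following hold.*

(a) *Every component of $S(c)$ meets the box $[-R,R]^k$.*

(b) *On each component, the supremum and infimum of $f$ and of every variable are either infinite or of modulus at most $R$. In particular, every bounded component lies in the box.*

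(c) *If $f$ has a global minimizer on $S(c)$, it has one in the box. Every strict local minimizer lies in the box.*

*Proof.* We shall apply Proposition 3.2 at most $2^{L^+}$ times, to data of size $L^+$. Put $N=N_n(L^+)$ and $\eta=\varepsilon/(2nN2^{L^+})$. The exceptional sets then have total measure at most $\varepsilon$. Since $n\le k$, we have $N/\eta\le\exp_{O(1)}(kL/\varepsilon)$. So it suffices to obtain bounds within a fixed number of exponentials of $R'=\exp_{h_n}(N/\eta)$.

(a) Take $F=\|z\|+|f|$.

(b) We treat $\sup f$. The same argument applies to $-f$ and to each $\pm z_i$.

The sequence $(\pi_1,\dots,\pi_n,f)$ satisfies (Q1) with $\alpha_{n+1}=df$. Let $M$ run through the $(n+1)$-dimensional cells which Lemma 3.1 gives for it. For almost all $c$, and then for almost all $t$, these cells meet every component of $S(c)\cap\{f=t\}$.

On $M$, define $D$ by $D\pi=0$ and $Df=1$. Prepare $M$ with $f_0=1+\sum\varphi_i^2$. Apply Proposition 3.2, for the original chain, to every piece. On a prepared piece, take $F$ to be $|f|$ plus the sum of $1/|f_j|$ over the nonzero $f_j$ with $j\le n+2$. On the other pieces take $F=0$. These have dimension at most $n$, so for almost all nonexceptional $c$ they meet $S(c)$ in finite sets. Thus $M\cap S(c)$ consists of finitely many integral curves of $D$.

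Consider a component of $S(c)$ on which $\beta=\sup f$ is finite. If $f$ is constant there, then $|\beta|\le R'$ by the proof of (a). Otherwise its values form an interval, almost all of which is covered by the finitely many curves lying in this component. So one of these curves, parametrized by $t=f$, ends at time $\beta$.

That curve leaves every compact subset of $M$, so $f_0\to\infty$ as $t\to\beta$. Its final portion is a component $\Gamma$ of $M'\cap S(c)$, for some prepared piece $M'$.

If $f_j\to\infty$ in finite time, then $f_{j+1}=f_j'/f_j$ is positive and unbounded near that time. When $j\le n+1$ it is also monotone, so it too tends to infinity. Hence $f_0,\dots,f_{n+2}$ are positive and increasing on $\Gamma$.

By the choice of $F$, there is a time $t_0$ on $\Gamma$ with $|t_0|\le R'$ at which all these functions are at least $1/R'$. Therefore

$$f_j(t)\ge e^{(t-t_0)/R'}/R'\qquad(j\le n+1,\ t_0\le t<\beta).$$

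Put $K=K(2^{L^+},1)$ and $T=t_0+R'\ln(R'K)+1$. If $\beta>T+1$, then $f_0(T),\dots,f_{n+1}(T)$ all exceed $K$, contrary to Lemma 2.1. So $t_0<\beta\le T+1$, which is the required bound.

(c) Partition $V$ into cells $M$. In each, take the set where $df$ vanishes on $TM\cap\ker d\pi$, and partition it into cells $M'$. Almost every $c$ is a regular value of $\pi$ on all these cells.

For such $c$, each local minimizer lies in some $M'\cap S(c)$. This is a manifold along which $df=0$, so $f$ is constant on each of its components. By Proposition 3.2, each component meets the box. If the minimizer is strict, its component is a single point. QED.

The constants need only be perturbed slightly. If $c$ is drawn uniformly from a subcube of side $\sigma$, replacing $\varepsilon$ by $\varepsilon\sigma^n$ keeps the probability of failure at most $\varepsilon$.

## 4. Finding the Exact Height for Exponential Constraints

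In this section the variables $z\in\mathbb R^k$ include $x,y\in\mathbb R^n$, we have $y>0$ on $V$, and

$$S(c)=\{z\in V:\ y_i=e^{x_i+c_i},\ i=1,\dots,n\}.$$

Logarithms are covered by reading these equations backward. We say that $V$ has *format* $(d,\tau)$, for integers $d\ge2$ and $\tau\ge1$, if its polynomials have degree at most $d$ and integer coefficients of modulus at most $2^\tau$.

We shall push a very large feasible point to infinity while changing $c$ only slightly. The description of a set at infinity by polyhedra in logarithmic coordinates goes back to Bergman [5], and the polyhedra below resemble the classes of Ferrante and Rackoff [10]. Comparing the sizes of integer combinations of the $x_i$ is a device of Wilkie [21].

### 4.1. LIFTING A POLYHEDRON

Let $P(v^0;B,\Lambda)$ be the polyhedron defined by

$$a\cdot v\ge\min(a\cdot v^0,\Lambda)$$

for all integer vectors $a$ with $\|a\|\le B$ and $a\cdot v^0\ge-\Lambda$. Any inequality $a\cdot v\ge\beta$ with $a$ integer, $\|a\|\le B$ and $|\beta|\le\Lambda$ holds throughout this polyhedron if it holds at $v^0$. In particular, such a form $a\cdot v$ is constant on it when $|a\cdot v^0|\le\Lambda$.

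LEMMA 4.1. *Let $W\subset\mathbb R^l$, $l\ge2$, have format $(d,\tau)$, with its first $p$ coordinates positive. Let $z^0\in W$, and put $v_i^0=\ln z_i^0$ for $i\le p$. Let $h=2^{-q}$ with $q\in\mathbb N$, let $B=d^{l^C}$, and let $\Lambda\ge B(\tau+q)$. Then there is a continuous map $\sigma:P(v^0;B,\Lambda)\to W$ with $|\ln\sigma_i(v)-v_i|\le h$ for $i\le p$.*

*Proof.* Keep only the points at which the defining polynomials have the same signs as at $z^0$. Replace each strict inequality $f>0$ by $\zeta f\ge1$, using one new variable $\zeta\ge0$. Thus we may assume that $W$ is closed.

For $\xi\in\mathbb R^p$, consider the points of $W$ with $z_i\le\xi_i\le(1+h)z_i$ for $i\le p$. If there are any, let $\psi(\xi)$ be the lexicographically first of those of least Euclidean norm. Let $U$ be the set of points near which $\psi$ is defined and at which it is continuous.

The set $U$ is defined with a fixed number of quantifier blocks, each of $O(l)$ variables. By the bounds for quantifier elimination [2, Theorem 14.16], it has format $(d',\tau')$, where $d'=d^{l^{O(1)}}$ and $\tau'=d'(\tau+q)$. Its description uses at most $N=2^{(\tau'+2)(d'+1)^p}$ nonzero polynomials $Q$. A semialgebraic map is continuous almost everywhere, so $e^{v^0}s\in U$ for almost all $s\in[1,1+h]^p$. Products here are coordinatewise.

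We need an estimate for small values. *If a real polynomial of degree at most $d'$ has a coefficient of modulus at least 1, and $0<\kappa\le1$, then its modulus is at least $(\kappa/8)^{pd'}$ outside a fraction $2pd'\kappa/h$ of this cube.* For $p=1$, write it as $\gamma\prod(s-\zeta_j)$. Its coefficients have modulus at most $2^{d'}|\gamma|\prod\max(1,|\zeta_j|)$, while $|s-\zeta_j|\ge\kappa$ implies $|s-\zeta_j|\ge(\kappa/4)\max(1,|\zeta_j|)$. The general case follows by induction on $p$.

For each $Q$, choose an exponent $a$ occurring in $Q$ which maximizes $a\cdot v^0$. Put $Q_v(s)=e^{-a\cdot v}Q(e^vs)$. Apply the estimate to each $Q_{v^0}$, with $\kappa=h/(4pd'N)$. This gives one point $s$ with $e^{v^0}s\in U$ and $|Q_{v^0}(s)|\ge(\kappa/8)^{pd'}$ for all $Q$.

Now let $v\in P(v^0;B,\Lambda)$, where $C$ is large enough that $B\ge d'$. For every exponent $b$ of $Q$, the numbers $(a-b)\cdot v$ and $(a-b)\cdot v^0$ are either equal or both at least $\Lambda$. Hence, for large $C$,

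$$|Q_v(s)-Q_{v^0}(s)|\le(d'+1)^p\,2^{\tau'+d'}e^{-\Lambda}<(\kappa/8)^{pd'}.$$

No $Q$ changes sign, so $e^vs\in U$. Take $\sigma(v)=\psi(e^vs)$. QED.

### 4.2. BACK SUBSTITUTION

LEMMA 4.2. *Let $P=P((u^0,\omega^0);B,\Lambda)\subset\mathbb R^n\times\mathbb R^r$, where $\omega^0\ge0$. Put $B_1=(r+1)!B^{r+1}$ and $A=\{a\in\mathbb Z^n:\|a\|\le B_1\}$. There are an affine map $\omega(u)$ and an integer $1\le\Delta\le B_1$ such that*

$$(u^0,\omega(u^0))\in P,\qquad 0\le\omega(u^0)\le(r+1)\omega^0.$$

*Moreover, each $\Delta\omega_i(u)$, and $\Delta$ times the slack at $(u,\omega(u))$ of each inequality defining $P$, has the form $a'\cdot u-\beta'$ with $a'\in A$ and $|\beta'|\le B_1\Lambda$.*

*Proof.* The section of $P$ at $u=u^0$ lies in the nonnegative orthant. So $\omega^0$ is a convex combination of at most $r+1$ of its vertices, plus a nonnegative vector. The vertex of largest weight is at most $(r+1)\omega^0$.

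Take $r$ independent constraints active at that vertex, and solve them for $\omega$ in terms of $u$. Cramer's rule gives $\Delta\omega_i(u)=m_i\cdot u-\gamma_i$, with $m_i$ integer, $\Delta,\|m_i\|\le r!B^r$, and $|\gamma_i|\le r!B^{r-1}\Lambda$. Substitution into the defining inequalities gives the remaining bounds. QED.

### 4.3. THE BOUND FOR AN INDIVIDUAL SYSTEM

THEOREM 4.3. *Let $V$ have format $(d,\tau)$, let $c\in[0,1]^n$ and $0<\delta\le1$, and let $t$ be a variable or its negative. If $t$ is bounded above on the union of the sets $S(c')$ with $\|c'-c\|\le\delta$, then on $S(c)$*

$$t\le\exp_{n+1}\big(d^{k^C}(\tau+\ln(1/\delta))\big).$$

*Proof.* Suppose that $z^0\in S(c)$ violates the bound. We show that $t$ is unbounded on the union.

*Step 1 (rounding).* Choose $h=2^{-q}\in(\delta/16,\delta/8]$ with $q$ an integer. Choose $\bar c,u^0\in h\mathbb Z^n$ within $h$ of $c$ and $x^0+c$, respectively. Adjoin variables $x',y'$ with

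$$\|x'-x-\bar c\|\le2h,\qquad|y_i'-y_i|\le2hy_i.$$

The point $z^0$ extends by $x'=u^0$ and $y'=e^{u^0}$. Any point with $\|\ln y'-x'\|\le h$ has $\|\ln y-x-c\|\le8h\le\delta$.

Rename $x',y'$ as $x,y$. This at most doubles $k$ and adds $O(q)$ to $\tau$. We now have $x^0=u^0\in h\mathbb Z^n$ and $y^0=e^{u^0}$, and we must show that $t$ is unbounded on $\{z\in V:\|\ln y-x\|\le h\}$.

*Step 2 (a gap in the scales).* Put $r=n+1$. Take $B$ from Lemma 4.1 with $l=k+r$, and $B_1,A$ from Lemma 4.2. Put

$$K=(10nB_1)^{n+3},\qquad\Lambda=K^2(\tau+q),\qquad P_1=P(u^0;B_1,K\Lambda).$$

Let $E_0=\{0\}$. Successively choose $a_i\in A\setminus E_{i-1}$ to minimize $|a_i\cdot u^0|$, with $\mu_i=a_i\cdot u^0\ge0$, and let $E_i$ be the span of $a_1,\dots,a_i$. Put $\mu_0=0$ and $\mu_r=\infty$. By Cramer's rule, each $a\in A$ is a combination of $a_1,\dots,a_n$ whose coefficients have total modulus at most $K$. Thus

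$$|a\cdot u^0|\le K\mu_{i-1}\ \text{ on }A\cap E_{i-1},\qquad|a\cdot u^0|\ge\mu_i\ \text{ on }A\setminus E_{i-1}. \tag{4.1}$$

Let $R_0=0$ and $R_i=\exp(K^3(R_{i-1}+\Lambda))$. For $i\ge1$ we have $2\ln R_{i+1}\le R_i^2$, so $R_r\le\exp_{n+1}(2K^3\Lambda)$. Since $K\le d^{k^{O(1)}}$, we have $t^0>R_r$ when $C$ is large.

Let $j\ge1$ be the least index with $\mu_j>R_j$. Put

$$s=K(R_{j-1}+\Lambda),\qquad A^+=\{a\in A\setminus E_{j-1}:a\cdot u^0>0\}.$$

The set $A^+$ is empty if $j=r$.

*Step 3 (lifting).* Let $W$ consist of the pairs $(z,w)\in V\times[1,\infty)^r$ with

$$x\in P_1,\qquad|a_i\cdot x|\le w_i\ \ (i\le n),\qquad w_r\le t,\qquad w_r\le a\cdot x\ \ (a\in A^+).$$

It contains $(z^0,w^0)$, where $w_i^0=1+\mu_i$ for $i\le n$ and $w_r^0=\min(t^0,\mu_j)$. Put $\omega^0=\ln w^0$. Then $\omega_r^0>\ln R_j=K^2s$.

Because $u^0\in h\mathbb Z^n$, the set $W$ has format $(d,\tau_W)$ with $\tau_W=\tau+q+\lceil\log_2(K\Lambda)\rceil$. Also $B(\tau_W+q)\le\Lambda$. Lemma 4.1, applied to the coordinates $(y,w)$, gives a map $\sigma$ from $P=P((u^0,\omega^0);B,\Lambda)$ to $W$.

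Take $\omega(u)$ from Lemma 4.2, and write $\Delta\omega_i(u)=m_i\cdot u-\gamma_i$. The form of the slacks shows that $(u,\omega(u))\in P$ for all $u\in P_1$. In particular $\omega(u)\ge0$ there.

If $\mu>K\Lambda$ and $w_i^0\le1+\mu$, then $\ln(1+\mu)\le\mu/K$, and so

$$|m_i\cdot u^0|\le B_1\big((r+1)\ln(1+\mu)+\Lambda\big)<\mu.$$

By (4.1), it follows that

$$m_i\in E_{i-1}\ \text{ if }i\le n\text{ and }\mu_i>K\Lambda,\qquad\text{and}\qquad m_r\in E_{j-1}. \tag{4.2}$$

The last assertion is trivial if $j=r$. It gives $\omega_r(u^0)\le s$.

*Step 4 (a direction of escape).* Call a defining inequality $a\cdot u+b\cdot\omega\ge\beta$ of $P$ *low* if its vector $a'$ from Lemma 4.2 lies in $E_{j-1}$. By (4.1), its slack at $(u^0,\omega(u^0))$ is at most $s$. Hence $e'=\omega^0-\omega(u^0)$ satisfies $b\cdot e'\ge-s$ for every low inequality.

The sensitivity theorem for linear inequalities [19, Theorem 10.5] says that changing the right hand sides by at most $s$ moves a solution by at most $r!B^{r-1}s$, when the matrix is integer with $r$ columns and entries bounded by $B$, and the new system is feasible. So there is a vector $e$ with $\|e-e'\|\le Ks$ and $b\cdot e\ge0$ for every low inequality. Its last coordinate satisfies

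$$e_r\ge K^2s-s-Ks>0.$$

For every other inequality, $|a'\cdot u^0|\ge\mu_j>|\beta'|$, and therefore $a'\in A^+$.

For large $\lambda$, put

$$P_\lambda^*=\{u\in P_1:\ a\cdot u\ge\lambda^2\text{ for all }a\in A^+\}.$$

If $u\in P_\lambda^*$, then $(u,\omega(u)+\lambda e)\in P$. Indeed, the low slacks do not decrease, and the others are at least $\lambda^2/\Delta-O(\lambda)$.

The set $P_\lambda^*$ is nonempty. To see this, define $v$ by $a_i\cdot v=0$ for $i<j$ and $a_i\cdot v=\mu_i$ for $j\le i\le n$. Then $|a\cdot(u^0-v)|\le K\mu_{j-1}<\mu_j$ on $A$, so $a\cdot v>0$ on $A^+$. Every inequality defining $P_1$ has its vector in $E_{j-1}\cup A^+$. Thus $u^0+\theta v\in P_\lambda^*$ for large $\theta$.

*Step 5 (a fixed point).* For $u\in P_\lambda^*$, let $\Phi(u)$ be the $x$-part of $\sigma(u,\omega(u)+\lambda e)$. At this point of $W$,

$$w_r\ge\exp(\lambda e_r-1)\ge\lambda^2.$$

By the definition of $W$, the continuous map $\Phi$ sends $P_\lambda^*$ into itself.

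If $\mu_i\le K\Lambda$, then $a_i\cdot\Phi(u)=\mu_i$. Otherwise $|a_i\cdot\Phi(u)|\le\exp(\omega_i(u)+\lambda e_i+1)$, and by (4.2) this bound depends only on $a_1\cdot u,\dots,a_{i-1}\cdot u$. We can therefore choose $\rho_1,\dots,\rho_n$ successively so that

$$|a_l\cdot u|\le\rho_l\text{ for all }l<i\quad\Longrightarrow\quad|a_i\cdot\Phi(u)|\le\rho_i.$$

The set $\{u\in P_\lambda^*:|a_i\cdot u|\le\rho_i\text{ for all }i\}$ is compact, convex and invariant under $\Phi$. It is nonempty, since it contains the image of $\Phi^n$.

By Brouwer's theorem, $\Phi$ has a fixed point $u$. The corresponding point of $V$ has $x=u$, $\|\ln y-x\|\le h$ and $t\ge\lambda^2$. Let $\lambda\to\infty$. QED.

### 4.4. BOUNDS FOR MOST SYSTEMS

We use Khovanskii's theorem in the form given in [11]. Consider a Boolean combination of $s$ inequalities which are polynomial, of degree at most $d$ with arbitrary real coefficients, in $l$ variables and the exponentials of $n$ of them. It has at most $2^{n^2}(sld)^{O(l)}$ components.

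COROLLARY 4.4. *Let $V$ have format $(d,\tau)$, and let $0<\varepsilon\le1$. For all $c\in[0,1]^n$ outside a set of measure at most $\varepsilon$, each $\pm z_i$ is either unbounded above on $S(c)$ or at most*

$$\exp_{n+1}\big(d^{k^C}(\tau+\ln(1/\varepsilon))\big).$$

*Proof.* Fix $t=\pm z_i$. Let $U_\rho$ be the set of $c\in\mathbb R^n$ for which $S(c)$ has a point with $t\ge\rho$. Let $U_\rho^j$ be its thickening by $\delta$ in the first $j$ coordinates.

Call $c$ bad if $t$ is bounded above on $S(c)$ but exceeds the bound of Theorem 4.3. By that theorem, a bad $c$ lies in $U_\rho^n\setminus U_\rho$ for all large $\rho$.

A line in the direction of coordinate $j+1$ meets $U_\rho^j$ in a projection of a set covered by Khovanskii's theorem. So it meets it in at most $Z$ intervals, where $\ln Z\le d^{k^{O(1)}}\tau$ independently of $\rho$ and $\delta$. Hence $U_\rho^{j+1}\setminus U_\rho^j$ has measure at most $2Z\delta$ in the unit cube. By Fatou's lemma, the bad set has measure at most $2nZ\delta$. Take $\delta=\varepsilon/(4knZ)$. QED.

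The next corollary concerns the original systems of Macintyre and Wilkie, with no added constants.

COROLLARY 4.5. *Fix sets of monomials of degree at most $d$ for polynomials $p_1,\dots,p_n$ in $2n$ variables, with $\nu$ coefficients in all. Let $H\ge2$ be an integer. For all but $O(H^{\nu-1})$ of the $(2H+1)^\nu$ choices of integer coefficients in $[-H,H]$, every nonsingular real solution of*

$$p_i(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})=0,\qquad i=1,\dots,n,$$

*satisfies $\|x\|\le\exp_n(O(\ln H))$. The implied constants are computable from $n$ and $d$.*

*Proof.* Let $V$ be defined by

$$y>0,\qquad p(x,y)=0,\qquad\det(p_x+p_y\operatorname{diag}y)\ne0,\qquad t=\sum(y_i+1/y_i).$$

Apply Theorem 4.3 with $c=0$ and $\delta=1/(4dH)$. Since $\|x\|\le\ln t$ on $S(0)$, its bound gives the required estimate. Call a coefficient vector bad if that bound fails.

Let $U_\rho\subset\mathbb R^\nu$ be the set of coefficient vectors having a nonsingular solution with $\|x\|\ge\rho$. Replacing $c=0$ by $c'$, with $\|c'\|\le\delta$, amounts to changing each coefficient by at most $1/2$. So a bad vector lies within $1/2$ of $U_\rho$ for every $\rho$. It lies outside $U_\rho$ for large $\rho$, because it has finitely many nonsingular solutions. Fix $\rho$ large enough for all the bad vectors.

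Thicken $U_\rho$ by $1/2$, one coordinate at a time, as in the preceding proof. Each coordinate line meets each of these sets in at most $Z=Z(n,d)$ intervals. One thickening thus adds at most $2Z$ integer points on each line. There are therefore at most $2\nu Z(2H+1)^{\nu-1}$ bad vectors. QED.

### 4.5. EXAMPLES

EXAMPLE 4.5.1. Take $x_1=2^\tau$ and $x_{i+1}=y_i$ for $i<n$. For every $c\in[0,1]^n$ the feasible region is a single point, and

$$y_n\ge\exp_{n+1}(\tau\ln2).$$

The height $n+1$ in Theorem 4.3 and Corollary 4.4 therefore cannot be lowered.

EXAMPLE 4.5.2. Take $a_1x_1=b_1$ and $a_{i+1}x_{i+1}=b_{i+1}e^{x_i}$. A fraction of order $H^{-1/2}$ of the integer coefficient vectors have $b_i\ge a_i>0$ for all $i$ and $b_1\ge a_1\sqrt H$. For these, $x_n\ge\exp_n(\tfrac12\ln H)$. So the height in Corollary 4.5 is optimal even after a fraction $O(1/H)$ is discarded.

EXAMPLE 4.5.3. The constraints $y_1=1$ and $x_1t=-1$ give $t=1/c_1$. No single box serves for all real $c$, so an exceptional set is necessary in Theorem 3.3 and Corollary 4.4.

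## 5. Summary and Conclusions

For factorable constraints built from integer polynomials, exponentials and integrals, the bounds needed to start branch and bound can be written down in advance, provided that the constants of integration avoid a set of prescribed small measure. No convexity, compactness or constraint qualification is assumed. The general proof releases one constant at a time and controls the resulting curves by their logarithmic derivatives. For exponential constraints, a fixed point argument gives the exact height of the tower.

The bounds are far too large for direct computation, and Example 4.5.1 shows that a tower is unavoidable for bounds depending only on the size of the data. The results also give no general test for whether a particular constant, such as $c=0$, is exceptional. Two questions remain: whether the height in Theorem 3.3 can be made linear in $n$, and whether that theorem extends to all Pfaffian functions with generic initial values.
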